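\documentclass[12pt]{article}
\usepackage[top=1in,bottom=1.3in,left=1.1in,right=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathfrak{J}}
\newcommand{\K}{\mathfrak{K}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\eqd}{\overset{d}{=}}

\title{A short proof of periodic stationarity for the\\
simple semi-L\'evy driven COGARCH process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

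\begin{abstract}
We give a short proof of the theorem of Mohammadi, Rezakhah and Modarresi on the periodic stationarity of the
state and volatility of a COGARCH$(p,q)$ process driven by periodic compound Poisson noise. All jumps of the
state have a common fixed point. With this point as origin, the periodically stationary solution is an ordinary
integral, which converges by the strong law of large numbers. No estimate of the additive term of the random
recurrence equation is needed, and no theorem on such equations is used. As in the original theorem, the drift
matrix is diagonalizable and satisfies a logarithmic stability condition. We need that condition only on average
over a period, and we do not need second moments. The original assertion of independent recurrence coefficients
can fail for overlapping time intervals, so we prove it for disjoint ones.
\end{abstract}

\section{Introduction}
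The volatility of financial returns changes over time, and the ARCH and GARCH models of Engle \cite{eng} and
Bollerslev \cite{bol} describe this in discrete time. A continuous-time counterpart, the COGARCH$(1,1)$ process,
is due to Kl\"uppelberg, Lindner and Maller \cite{klm}. They obtained its stationary law from an explicit
integral formula for the volatility. Brockwell, Chadraa and Lindner \cite{bcl} defined the COGARCH$(p,q)$ process
through a state vector. Their proof of stationarity uses the theory of random recurrence equations of Brandt
\cite{bra} and Bougerol and Picard \cite{bp}. Behme and Lindner \cite{bl} studied a general class of
continuous-time vector processes satisfying such equations.

Seasonal effects call for noise whose increments are only periodically stationary, as for the semi-L\'evy
processes of Maejima and Sato \cite{ms}. Mohammadi, Rezakhah and Modarresi \cite{mrm} used a compound Poisson
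process of this kind to define the simple semi-L\'evy driven COGARCH (SS-COGARCH) process. Their main result
\cite[Theorem 3.1]{mrm} gives a condition under which the state converges in law along periods and has a
periodically stationary version. Their proof computes the conditional density of the arrival times, estimates
logarithmic moments of both coefficients in the recurrence $\bY_t=\J_{s,t}\bY_s+\K_{s,t}$, and applies the root
test to a random series. It then appeals to the general theory for the fixed point equation and its uniqueness.
Their later paper \cite{mrm2}, on piecewise constant intensities, also starts from this recurrence.

In this paper we prove the theorem without estimating $\K_{s,t}$. A jump of the state is proportional to the
current volatility, so a state $\bc$ of zero volatility is fixed by every jump. Seen from $\bc$, the jumps act
linearly and the only inhomogeneous term is a constant drift. Variation of constants then expresses the solution
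through the matrices $\J_{s,t}$ alone. Once these are shown to decay, convergence, uniqueness and periodic
stationarity all follow from one almost sure limit.

The other ingredients are borrowed. For $p=q=1$ our formula is that of \cite{klm}, and the translation amounts to
passing from the state to the volatility, as in \cite[Theorem 2.2]{bcl}. A two-sided version of that case appears
in \cite[Section 2.2]{bck}. The norm we use and the bound on $\J_{s,t}$ come from \cite{bcl}. Starting the process
in the remote past is the backward iteration idea of Letac \cite{let}; see also \cite{df}. What we add is the use
of the translation for all orders $(p,q)$, which we have not seen elsewhere.

Section 2 describes the model and gives the integral formula. Section 3 states the theorem and compares it with
the original. The proofs are collected in Section 4. They rely only on the strong law of large numbers and on the
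basic properties of Poisson processes listed in subsection 2.1.

\section{Simple semi-L\'evy driven COGARCH processes}
We recall the model of \cite{mrm}. Subsection 2.1 presents the noise as a Poisson point process, and subsection
2.2 solves the state equation path by path.

\subsection{Structure of the driving process}
Fix $\tau>0$ and a locally integrable $\tau$-periodic function $\lambda\geq0$ on $\R$, and put
$\Lambda(t)=\int_0^t\lambda(u)du$. Divide $[0,\tau)$ into intervals $A_1,\dots,A_l$ and let $F_1,\dots,F_l$ be
probability distributions on $\R$. For $t\in\R$, let $j(t)$ be the index of the interval containing $t$ modulo
$\tau$, and set $\nu_t=\lambda(t)F_{j(t)}$.

\begin{definition}
Let $N$ be a Poisson process with intensity $\lambda$ and arrival times $\Upsilon_n$. Given $N$, let the $Z_n$ be
independent with laws $F_{j(\Upsilon_n)}$. The simple semi-L\'evy process is
\[
S_t=D_t+\sum_{n=1}^{N(t)}Z_n,\qquad t\geq0,
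\]
where $D$ is a deterministic, continuous, $\tau$-periodic function of locally finite variation with $D_0=0$.
\end{definition}

The regularity of $D$ is implicit in \cite{mrm}, where $S$ is an additive process and a semimartingale. It gives
$[S,S]_t=\sum_{n\leq N(t)}Z_n^2$. Unlike \cite{mrm}, we do not assume that the $F_j$ have second moments.

By the marking theorem \cite[Chapter 5]{kin}, the pairs $(\Upsilon_n,Z_n)$ form a Poisson point process on
$(0,\infty)\times\R$ with intensity $\nu_u(dz)du$. Enlarging the probability space, add a Poisson point process on
$(-\infty,0]\times\R$ with intensity $\nu_u(dz)du$, independent of everything else. Call the union $\Pi$. Almost
surely the times of its points are distinct, and only finitely many lie in any bounded interval. A given time is
almost surely not one of them. We use three standard facts \cite[Chapters 2 and 3]{kin}.
\begin{itemize}
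\item[(i)] The restrictions of $\Pi$ to disjoint time intervals are independent.
\item[(ii)] A time shift by $\tau$ preserves the law of $\Pi$, because it preserves the intensity.
\item[(iii)] $E\sum_{(u,z)\in\Pi}f(u,z)=\iint f(u,z)\nu_u(dz)du$ for every measurable $f\geq0$.
\end{itemize}

\subsection{Structure of the state process}
Let $q\geq p\geq1$ and $\alpha_0>0$. Let $\ba=(\alpha_1,\dots,\alpha_p,0,\dots,0)'$, with $\alpha_p\neq0$, and
$\be=(0,\dots,0,1)'$ be vectors in $\R^q$. Let $B$ be the real $q\times q$ companion matrix with ones on the
superdiagonal and last row $(-\beta_q,\dots,-\beta_1)$, where $\beta_q\neq0$. The state process is the c\`adl\`ag
solution of
\begin{equation}\label{sde}
d\bY_t=B\bY_{t-}dt+\be(\alpha_0+\ba'\bY_{t-})\,d[S,S]_t,\qquad t>0,
\end{equation}
with $\bY_0$ independent of the noise. The volatility is $V_t=\alpha_0+\ba'\bY_{t-}$, where $\bY_{0-}=\bY_0$. When
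$V$ is non-negative, the SS-COGARCH$(p,q)$ process is $G_t=\int_0^t\sqrt{V_u}\,dS_u$.

Equation (\ref{sde}) says that the state follows two rules:
\begin{equation}\label{rules}
\dot\by=B\by\ \text{ between jumps},\qquad
\by\mapsto\by+z^2(\alpha_0+\ba'\by)\be\ \text{ at a point }(u,z)\in\Pi.
\end{equation}
For real $s\leq t$, let $\Phi_{s,t}(\by)$ be the result of applying these rules to $\by$ over $(s,t]$. Then
$\Phi_{s,t}=\Phi_{u,t}\circ\Phi_{s,u}$ for $s\leq u\leq t$. Both rules are affine, so we can write
\[
\Phi_{s,t}(\by)=\J_{s,t}\by+\K_{s,t}.
\]
If $(u_1,z_1),\dots,(u_n,z_n)$ are the points of $\Pi$ with times in $(s,t]$, in increasing order of time, then
\begin{equation}\label{prod}
\J_{s,t}=e^{B(t-u_n)}(I+z_n^2\be\ba')e^{B(u_n-u_{n-1})}\cdots(I+z_1^2\be\ba')e^{B(u_1-s)},
\end{equation}
with $\J_{s,t}=e^{B(t-s)}$ if $n=0$. For $s\geq0$, the pairs $(\J_{s,t},\K_{s,t})$ are the coefficients
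constructed in \cite{mrm}. The next lemma eliminates $\K_{s,t}$.

\begin{lemma}\label{lem}
Fix $\bc\in\R^q$ with $\alpha_0+\ba'\bc=0$, which is possible since $\alpha_p\neq0$. For all $s\leq t$ and
$\by\in\R^q$,
\begin{equation}\label{voc}
\Phi_{s,t}(\by)=\bc+\J_{s,t}(\by-\bc)+\int_s^t\J_{u,t}B\bc\,du.
\end{equation}
\end{lemma}
The proof is in Appendix P1.

\section{Periodic stationarity conditions}
We now state the main theorem, compare it with \cite[Theorem 3.1]{mrm}, and record its consequence for the
increments of $G$. For $r\in[1,\infty]$, the symbol $\|\cdot\|_r$ stands for both the $L^r$-norm on
$\mathbb{C}^q$ and the matrix norm it induces.

\begin{theorem}\label{main}
(a) For $0\leq s\leq t$ we have $\bY_t=\J_{s,t}\bY_s+\K_{s,t}$, and the pairs
$(\J_{s+k\tau,t+k\tau},\K_{s+k\tau,t+k\tau})$, $k\in\mathbb{Z}$, are identically distributed. Pairs belonging to
disjoint intervals $(s,t]$ are independent. In particular, this sequence is i.i.d.\ when $t-s\leq\tau$.

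\medskip
(b) Suppose that $P^{-1}BP$ is diagonal, and let $\eta$ be the largest real part of an eigenvalue of $B$. Suppose
that for some $r\in[1,\infty]$, with $\kappa=\|P^{-1}\be\ba'P\|_r$,
\begin{equation}\label{cond}
\ell:=\int_0^\tau\!\!\int_\R\log(1+\kappa z^2)\,\nu_u(dz)\,du<-\eta\tau.
\end{equation}
Then for each $t\in\R$ the integral in
\begin{equation}\label{U}
\bU^{(t)}:=\bc+\int_{-\infty}^t\J_{u,t}B\bc\,du
\end{equation}
converges absolutely almost surely. For every $t\geq0$ and every $\bY_0$ independent of the noise,
$\bY_{t+m\tau}$ converges in distribution to $\bU^{(t)}$ as $m\to\infty$. The law of $\bU^{(t)}$ is the only
solution of
\begin{equation}\label{fix}
\bX\eqd\J_{t,t+\tau}\bX+\K_{t,t+\tau},\qquad \bX\text{ independent of }(\J_{t,t+\tau},\K_{t,t+\tau}).
\end{equation}

(c) Under the assumptions of (b), if $\bY_0\eqd\bU^{(0)}$, then the state and the volatility are jointly strictly
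periodically stationary. That is, for each $k\in\mathbb{N}$, the processes $(\bY_{t+k\tau},V_{t+k\tau})_{t\geq0}$
and $(\bY_t,V_t)_{t\geq0}$ have the same finite-dimensional distributions.
\end{theorem}
The proof is in Appendix P2.

\begin{remark}
\upshape
The hypothesis in \cite[Theorem 3.1(b)]{mrm} is that $\eta<0$ and
\begin{equation}\label{old}
\int_\R\log(1+\kappa z^2)\,\nu_t(dz)<-\eta\tau\,\frac{\nu_t(\R)}{\Lambda(t+\tau)-\Lambda(t)}
\qquad\text{for all }t\in[0,\tau).
\end{equation}
(The maximum defining $\eta$ there is to be taken over real parts, as it is in \cite{mrm2}.) The fraction equals
$\lambda(t)/\Lambda(\tau)$, whose integral over $[0,\tau)$ is $1$. So integrating (\ref{old}) gives (\ref{cond}),
and parts (b) and (c) above contain the original ones.

Condition (\ref{cond}) is strictly weaker. Take $p=q=1$, $\alpha_1=\beta_1=1$, $\lambda\equiv1$ and $\tau=2$, with
jumps of size $2$ on $[0,1)$ and $1/2$ on $[1,2)$. Then (\ref{cond}) reads $\log(25/4)<2$, which is true, whereas
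(\ref{old}) would require $\log5<1$.
\end{remark}

\begin{remark}
\upshape
In \cite[Theorem 3.1(a)]{mrm} the sequence in (a) is said to be independent for all $s\leq t$. This is false in
general when $t-s>\tau$. Take $p=q=1$, $\alpha_1=1$, $\lambda\equiv1$ and all jumps equal to $1$. Then
$\log\J_{s,t}=-\beta_1(t-s)+(N(t)-N(s))\log2$, so
\[
\operatorname{cov}\big(\log\J_{s,t},\,\log\J_{s+\tau,t+\tau}\big)=(t-s-\tau)(\log2)^2>0.
\]
The restriction in (a) is therefore needed. The later statement \cite[Theorem 3.1(c)]{mrm2} is also confined to
non-overlapping intervals.
\end{remark}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}(c), suppose that $V$ is non-negative, and fix $h>0$. Then the process
$(G_{t+h}-G_t)_{t\geq0}$ is strictly periodically stationary with period $\tau$. In particular, it is
periodically correlated whenever its second moments are finite.
\end{corollary}
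The proof is in Appendix P3.

\section{Appendix}

\noindent\textbf{P1: Proof of Lemma \ref{lem}}\\
Fix $s$ and write the right side of (\ref{voc}) as $\bc+\bW_t$. By (\ref{prod}), each function
$t\mapsto\J_{u,t}$ starts from $I$ at $t=u$, solves $\dot\J=B\J$ between jumps, and is multiplied on the left by
$I+z^2\be\ba'$ at a jump of size $z$. Hence $\dot\bW_t=B\bW_t+B\bc$ between jumps. At a jump, the choice of $\bc$
gives
\[
\bW_t-\bW_{t-}=z^2(\ba'\bW_{t-})\be=z^2\big(\alpha_0+\ba'(\bc+\bW_{t-})\big)\be.
\]
So $\bc+\bW_t$ follows the rules (\ref{rules}), and it equals $\by$ at $t=s$. It is therefore
$\Phi_{s,t}(\by)$.\hfill$\square$

\bigskip
\noindent\textbf{P2: Proof of Theorem \ref{main}}\\
(a) By construction $\bY_t=\Phi_{s,t}(\bY_s)$. For any real $s\leq t$, the pair $(\J_{s,t},\K_{s,t})$ is a fixed
measurable function of $t-s$ and of the points $(u-s,z)$ with $(u,z)\in\Pi$ and $s<u\leq t$. Independence and
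equality in law thus follow from (i) and (ii).

\medskip
(b) Use the norm $\|\by\|=\|P^{-1}\by\|_r$, whose induced matrix norm is $\|C\|=\|P^{-1}CP\|_r$. For $h\geq0$ we
have $\|e^{Bh}\|=e^{\eta h}$, since $P^{-1}e^{Bh}P$ is diagonal. Also $\|I+z^2\be\ba'\|\leq1+\kappa z^2$. By
(\ref{prod}),
\[
\|\J_{s,t}\|\leq e^{\eta(t-s)+L_{s,t}},\qquad
L_{s,t}:=\sum_{(u,z)\in\Pi,\ s<u\leq t}\log(1+\kappa z^2).
\]
Fix $t$. By (i)--(iii), the variables $L_{t-k\tau,\,t-(k-1)\tau}$, $k\geq1$, are i.i.d.\ with mean $\ell<\infty$.
The strong law gives $L_{t-n\tau,t}/n\to\ell$ almost surely. As $L_{s,t}$ is monotone in $s$, it follows that
$L_{s,t}/(t-s)\to\ell/\tau$ as $s\to-\infty$. Since $\eta+\ell/\tau<0$, the locally bounded function
$s\mapsto\|\J_{s,t}\|$ almost surely decays exponentially as $s\to-\infty$. Thus the integral in (\ref{U})
converges absolutely, and (\ref{voc}) shows that, almost surely,
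\begin{equation}\label{lim}
\lim_{s\to-\infty}\Phi_{s,t}(\by)=\bU^{(t)}\qquad\text{for all }\by\in\R^q.
\end{equation}

\emph{Convergence.} By (ii), the independence of $\bY_0$ and $\Pi$, and (\ref{lim}),
\[
\bY_{t+m\tau}=\Phi_{0,t+m\tau}(\bY_0)\eqd\Phi_{-m\tau,t}(\bY_0)\xrightarrow{\ \text{a.s.}\ }\bU^{(t)}.
\]

\emph{Fixed point.} Letting $s\to-\infty$ in $\Phi_{s,t+\tau}=\Phi_{t,t+\tau}\circ\Phi_{s,t}$ gives
$\bU^{(t+\tau)}=\Phi_{t,t+\tau}(\bU^{(t)})$. Here $\bU^{(t+\tau)}\eqd\bU^{(t)}$ by (ii), and $\bU^{(t)}$ is
independent of $\Phi_{t,t+\tau}$ by (i). So $\bU^{(t)}$ solves (\ref{fix}).

\emph{Uniqueness.} Let $\bX$ be independent of $\Pi$, with a law that solves (\ref{fix}). The map
$\Phi_{t-m\tau,t}$ is a composition of $m$ independent copies of $\Phi_{t,t+\tau}$, so
$\Phi_{t-m\tau,t}(\bX)\eqd\bX$ for every $m$. Letting $m\to\infty$ and using (\ref{lim}) gives
$\bX\eqd\bU^{(t)}$.

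\medskip
(c) Write $\Pi_s=\{(u-s,z):(u,z)\in\Pi,\ u>s\}$ for the noise after time $s$. We have $\bY_\tau\eqd\bY_0$ by
(\ref{fix}) and $\Pi_\tau\eqd\Pi_0$ by (ii), and $\bY_\tau$ is independent of $\Pi_\tau$ by (i). Hence
\begin{equation}\label{pair}
(\bY_\tau,\Pi_\tau)\eqd(\bY_0,\Pi_0).
\end{equation}
The rules (\ref{rules}) produce $(\bY_{\tau+t})_{t\geq0}$ from the left pair and $(\bY_t)_{t\geq0}$ from the right
pair. These two processes therefore have the same law, and iterating gives the shift by $k\tau$. Finally, a given
$t$ is almost surely not a jump time, so $V_t=\alpha_0+\ba'\bY_t$ almost surely. This gives the joint
statement.\hfill$\square$

\bigskip
\noindent\textbf{P3: Proof of Corollary \ref{cor}}\\
The integral defining $G$ is a pathwise Stieltjes integral, so $(G_t)_{t\geq0}$ is a measurable function of
$(\bY_0,\Pi_0)$. Since $D$ is $\tau$-periodic, the same function applied to $(\bY_\tau,\Pi_\tau)$ yields
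$(G_{\tau+t}-G_\tau)_{t\geq0}$. By (\ref{pair}) the two processes have the same law, and so do their increments
of length $h$.\hfill$\square$

\end{document}
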